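# The Exact Price of Balancing Data on Causal Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint data balancing recovers the best invariant classifier on anti-causal tasks with a purely spurious correlation. Schrouff et al. (2024) observed that on causal tasks it can lose accuracy and interfere with regularization. We determine the worst-case size of both effects. Relative to the best invariant classifier, balancing multiplies the error by at most $2+\sqrt2$ on the training distribution, and by at most $3+\sqrt2$ once the confounding is removed. We construct tasks showing that both constants are optimal. No reweighting rule that solves the anti-causal case improves on $2+\sqrt2$. When balancing is followed by an independence regularizer, no constant factor holds, and we give a sharp inequality that describes the conflict between the two methods.

## 1 Introduction

A classifier that predicts a label $Y$ from covariates $X$ may exploit an undesired dependence between $Y$ and an auxiliary factor $Z$. A standard remedy, going back to Kamiran and Calders [2], reweights the training distribution $P$ until this dependence disappears.

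**Definition 1.1 (Joint balancing).** The balanced distribution is $Q(x,y,z)=w(y,z)P(x,y,z)$, where $w(y,z)=P(y)P(z)/P(y,z)$.

Schrouff et al. [1] showed that the outcome depends on the causal graph. Their sufficient condition for success (Corollary 4.3) covers anti-causal tasks with a purely spurious correlation. For the corresponding causal task (their Table 1(b)), they report a loss of accuracy. They also show that balancing makes the useful features depend on $Z$, so that a regularizer may then discard them. They do not bound either loss.

We establish how far a positive result can be extended to this causal task: (1) we prove, on every graph, that balancing is within a factor $2+\sqrt2$ of the best classifier satisfying demographic parity, and within a factor $3$ for binary labels; (2) we construct causal tasks that match these bounds, and obtain the exact constant $3+\sqrt2$ at deployment; (3) we show that other weights cannot improve on $2+\sqrt2$ without failing on anti-causal tasks; and (4) we show that balancing with regularization has unbounded cost, and obeys a sharp trade-off with worst-group error.

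## 2 Preliminaries

All variables take finitely many values, and $P(y,z)>0$ for all $y,z$. Classifiers may use independent randomness. We write $h$ for both a classifier and its output $h(X)$.

### 2.1 Criteria on predictions

The risk of $h$ is $R_P(h)=P(h\ne Y)$. It satisfies *demographic parity* under $P$ if it is independent of $Z$, written $h\perp_P Z$. We compare four strategies, each optimizing over all classifiers.

- *No mitigation* minimizes $R_P$.
- *Regularization* minimizes $R_P$ subject to $h\perp_P Z$. This is the constrained form of the regularizer proposed for causal tasks in [4] and used in [1].
- *Balancing* minimizes $R_Q$. We denote a minimizer by $h_Q$.
- *Balancing with regularization* minimizes $R_Q$ subject to $h\perp_Q Z$.

### 2.2 Causal framework

A *causal task* is a distribution with $X=(C,D)$ that factorizes according to
$$C\to Y\leftarrow U\to Z\to D,$$
where $U$ is unobserved. In the notation of [1], $C$ is the useful component $X_Z^\perp$ and $D$ is the shortcut $X_Y^\perp$. An *anti-causal task* has $Y\to C$ in place of $C\to Y$. All our examples take $U=Z$.

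We call a classifier *invariant* if it uses only $C$. Let $g^*$ be an invariant classifier of smallest risk, and let $\varepsilon^*=R_P(g^*)$. Removing the confounding gives the ideal distribution
$$P^0=P(C,Y)\,P(Z,D),$$
on which $g^*$ is optimal among all classifiers.

On a causal task $C\perp_P(Z,D)$, so $g^*\perp_P Z$. Moreover, $X$ and $(C,Y)$ each have the same law under $P$ and $P^0$. Hence every classifier satisfies
$$R_{P^0}(h)\le \varepsilon^*+P(h\ne g^*).\tag{1}$$

| Strategy | $\sup R_P/\varepsilon^*$ | $\sup R_{P^0}/\varepsilon^*$ |
|---|---|---|
| No mitigation | $1$ | $3$ |
| Regularization | $1$ | $3$ |
| Balancing | $2+\sqrt2$ | $3+\sqrt2$ |
| Balancing with regularization | $\infty$ | $\infty$ |

*Table 1: Worst-case ratios over causal tasks with $\varepsilon^*>0$. Every entry is exact and is proved below.*

## 3 How much can a mitigation lose?

Two tasks in which every variable is binary give a first indication.

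**Without balancing.** The classifier $g^*$ is feasible for the first two strategies, so both have $R_P(h)\le\varepsilon^*$. Then $P(h\ne g^*)\le2\varepsilon^*$, and (1) gives $R_{P^0}(h)\le3\varepsilon^*$.

To match these bounds, let $C$ be a uniform bit and let $D=Z\sim\mathrm{Bern}(\theta)$. Set $Y=C$, except that when $Z=1$ the label is flipped with probability $s>1/2$. The unique minimizer of $R_P$ is $C\oplus D$. It is independent of $Z$, so both strategies return it. For small $\theta$,
$$\varepsilon^*=\theta s,\qquad R_P=\theta(1-s),\qquad R_{P^0}=(1-\theta)\varepsilon^*+\theta(1-\varepsilon^*).$$
Letting $\theta\to0$ and $s\to1/2$ proves the first two rows of Table 1.

**With balancing.** Let $C\sim\mathrm{Bern}(a)$ with $0<a<1/2$, and $Z\sim\mathrm{Bern}(\rho)$. If $Z=0$, set $Y=C$ and $D\sim\mathrm{Bern}(\rho/2)$. If $Z=1$, set $D=1$ and $Y=1$, except that $Y=0$ with probability $t$ when $C=1$. As $\rho,t\to0$, the values of $Q(C,D=1,Y)/\rho$ tend to:

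| | $Y=0$ | $Y=1$ |
|---|---|---|
| $C=0$ | $(1-a)/2$ | $a(1-a)$ |
| $C=1$ | $1-a$ | $a^2+a/2$ |

Thus $h_Q=0$ when $D=1$, and $h_Q=C$ when $D=0$. The ratio $R_P(h_Q)/\varepsilon^*$ tends to $(1+a/2)/(1-a)$, which approaches $5/2$ as $a\to1/2$.

In the second example, balancing promotes arbitrarily rare label noise to a decisive signal. One might therefore expect its cost to be unbounded. The next section shows that it is not.

## 4 A guarantee for data balancing on every graph

The following two results assume no causal structure and no bound on the weights. Their proofs are in Appendix A.

**Theorem 4.1.** Let $g\perp_P Z$, and let $R_Q(h)\le R_Q(g)+\gamma$ with $\gamma\ge0$. Then
$$P(h\ne Y\ \text{ or }\ g\ne Y)\le(2+\sqrt2)\,R_P(g)+\tfrac{1+\sqrt2}{2}\,\gamma .$$

The left side bounds both $R_P(h)$ and $P(h\neq g)$. In any model family, the minimizer of the balanced risk is therefore within a factor $2+\sqrt2$ of the best member that satisfies demographic parity. The slack $\gamma$ allows for estimation and optimization error.

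**Theorem 4.2 (Binary labels).** If $Y$ is binary, $g\perp_P Z$ and $R_Q(h)\le R_Q(g)$, then $R_P(h)\le3R_P(g)$. The constant $3$ is optimal, even on causal tasks with binary $Z$ and invariant $g$.

Taking $g=g^*$ in Theorem 4.1 and using (1) gives a guarantee for the case left uncovered in [1].

**Corollary 4.3.** On every causal task,
$$R_P(h_Q)\le(2+\sqrt2)\,\varepsilon^*,\qquad R_{P^0}(h_Q)\le(3+\sqrt2)\,\varepsilon^*.$$

## 5 The guarantee cannot be improved

Both constants in Corollary 4.3 are approached with unlimited data and an unrestricted model family. The constructions are in Appendix B.

**Theorem 5.1.** Let $\varepsilon>0$ and $r<\min\{1,(2+\sqrt2)\varepsilon\}$. There is a causal task with $D=Z$ and $\varepsilon^*\le\varepsilon$ on which every minimizer $h_Q$ has risk greater than $r$ under both $P$ and $P^0$. Consequently,
$$\sup_{\text{causal tasks with }\varepsilon^*\le\varepsilon}R_P(h_Q)=\min\{1,(2+\sqrt2)\varepsilon\}.$$

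In particular, there is a threshold at invariant accuracy $1/\sqrt2\approx70.7\%$. Above it, the accuracy of the balanced classifier on $P$ is bounded away from zero. At the threshold it can be arbitrarily close to zero, on a task that unmitigated training fits almost perfectly.

**Theorem 5.2.** For every $\kappa<3+\sqrt2$, there is a causal task with uniform labels and $\varepsilon^*>0$ on which every minimizer $h_Q$ has $R_{P^0}(h_Q)>\kappa\varepsilon^*$.

Balancing is meant to improve performance on $P^0$. On causal tasks, its worst-case ratio there is strictly larger than the ratio $3$ obtained with no mitigation.

### 5.1 Other weights do not help

A *reweighting rule* assigns a strictly positive table $Q'(Y,Z)$ to each table $P(Y,Z)$. It then returns a risk minimizer for $P(X\mid Y,Z)Q'(Y,Z)$. Call the rule *exact* if its output has $R_{P^0}=\varepsilon^*$ on every anti-causal task. Joint balancing is exact, because $Q=P^0$ on those tasks [3, 1].

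**Corollary 5.3.** The lower bound of Theorem 5.1 holds for every exact reweighting rule.

Among exact rules, the best possible worst-case ratio on $P$ for causal tasks is therefore $2+\sqrt2$, and joint balancing attains it.

## 6 Impact of combining balancing with regularization

Each method alone has a bounded cost. Their combination does not. Proofs are in Appendix C.

**Proposition 6.1.** For $\varepsilon\in(0,1/2)$ and $\tau\in[0,1]$, there is a causal task with binary variables, $\varepsilon^*=\varepsilon$ and $P(D=Z)=(1+\tau)/2$, on which every $h\perp_Q Z$ satisfies
$$\min\{R_P(h),R_{P^0}(h)\}\ge\Big(\frac12-\varepsilon\Big)\frac{\varepsilon}{\varepsilon+\tau}.$$

Taking $\tau=\varepsilon^2\to0$ drives the combined strategy to chance, while either method alone becomes perfect. This completes Table 1.

**Remark 6.2.** The unbounded ratio requires an imperfect shortcut. If $D=Z$, the combined strategy has $R_P\le(3+\sqrt6)\varepsilon^*$. We do not claim that this constant is optimal.

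The underlying conflict is present whenever $Y$ and $Z$ are dependent. Let $Z$ take $K\ge2$ values, and write $\mathrm{TV}$ for total variation distance. Define the strength of the dependence and the parity gap by
$$\delta=\mathrm{TV}\big(P(Y,Z),P(Y)P(Z)\big),\qquad \Delta_P(h)=\max_z\mathrm{TV}\big(P(h\mid z),P(h)\big),$$
and define $\Delta_Q$ likewise. Let $\beta(h)=\max_{y,z}P(h\ne y\mid y,z)$ be the worst-group error [13].

**Theorem 6.3.** For every distribution, any number of labels and every classifier,
$$\Delta_P(h)+\Delta_Q(h)\ \ge\ \delta\Big(1-\big(3-\tfrac2K\big)\beta(h)\Big).$$
For every $K\ge2$ and $\beta\in(0,\frac{K}{3K-2}]$, equality is attained by an invariant classifier with $\beta(h)=\beta$ on a causal task with $\delta>0$.

On a causal task, an invariant classifier has $\Delta_P=0$. If it also satisfies the regularizer on balanced data, its worst-group error is at least $K/(3K-2)$, however small $\delta>0$ is. This bound is $1/2$ for binary $Z$ and always exceeds $1/3$. Any regularized model with a smaller worst-group error must use the shortcut.

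## 7 Related works

**Guarantees and failures of balancing.** Makar et al. [3] and Schrouff et al. [1] give conditions under which balancing yields a risk-invariant model. Puli et al. [5] show that it can do worse than ignoring the covariates when features mix $Y$ and $Z$. Our lower bounds use only the purely spurious causal graph. Ionescu et al. [11] quantify how the cost of reweighting is distributed across groups.

**The cost of demographic parity.** Zhao and Gordon [6] bound the error of a parity classifier below by differences in base rates, and Xian et al. [7] characterize the optimal error. The argument of [6] gives $\delta\le2R_P(g)$ whenever $g\perp_PZ$. Combined with the usual total variation bound for a change of distribution, it gives a factor $5$ for $R_P(h)$. To our knowledge, the optimal constants and the matching constructions are new.

**Parity under shifting base rates.** Chen et al. [8] bound the change in the parity gap from above using true and false positive rates. Asiaee and Aryan [9] show that informative binary threshold classifiers generically cannot satisfy parity under two prevalence regimes. Parikh et al. [10] observe that such shifts need not preserve marginal invariance of representations, and Roh et al. [12] resample before fair training to address them. Theorem 6.3 starts from the same fact as these works, that groupwise confusion matrices are unchanged by the shift. It gives an attained quantitative bound for multiclass prediction, with no genericity assumption.

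## 8 Discussion

On causal tasks, the exact optimality that balancing enjoys in the anti-causal case can be replaced by a constant-factor guarantee, and Table 1 gives the best constants. The table supports the advice in [1] against balancing before regularizing on such tasks. It also shows that the independence constraint alone does not ensure optimality.

**Limitations.** Our results concern worst cases, classification error and exact independence constraints. The constructions for $2+\sqrt2$ and $3+\sqrt2$ use many labels and rare $(y,z)$ cells. The deployment distribution $P^0$ preserves the marginal of $Z$, and we make no claim for arbitrary correlation shifts.

**Future work.** The binary constant $3$ is approached using a restricted model family. For unrestricted binary classifiers on causal tasks, we show only that the worst-case ratio on $P$ lies in $[5/2,3]$. The optimal constant for a fixed number of labels greater than two also remains open.

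## A Guarantees for data balancing

### A.1 Proof of Theorem 4.1

Let $T=\{g=Y\}$, $F=\{h\ne Y\}$ and $\varepsilon=R_P(g)$. The hypothesis says that $Q(T)+Q(F)\le1+\gamma$.

Evaluate the weight at the *predicted* label, setting $W=w(g,Z)$. Since $g\perp_PZ$,
$$\mathbb E_P[1/W]=\sum_{y,z}P(g=y)P(z)\frac{P(y,z)}{P(y)P(z)}=1 .$$
Let $\xi=\mathbf 1_T(1+\mathbf 1_F)$. On $T$ we have $W=w(Y,Z)$, so
$$\mathbb E_P[W\xi]=Q(T)+Q(T\cap F)\le1+\gamma .$$
By Cauchy–Schwarz,
$$1-\varepsilon+(\sqrt2-1)P(T\cap F)=\mathbb E_P\sqrt\xi\le\sqrt{\mathbb E_P[W\xi]\,\mathbb E_P[1/W]}\le1+\gamma/2 .$$
Thus $P(T\cap F)\le(1+\sqrt2)(\varepsilon+\gamma/2)$. Adding $P(T^c)=\varepsilon$ gives the claim. ∎

### A.2 Proof of Theorem 4.2

Let $\varepsilon=R_P(g)$, $p=P(Y=1)$ and $a=P(g=1)$. After swapping labels if necessary, $d:=p-a\ge0$. Put $\mu=d/(1-p)\ge d$.

The following quantities are functions of $z$, and $\mathbb E$ averages over $P(Z)$:
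$$q=P(Y=1\mid z),\quad \mathrm{FN}=P(g=0,Y=1\mid z),\quad \mathrm{FP}=P(g=1,Y=0\mid z).$$
We have $\mathbb Eq=p$ and $\mathbb E[\mathrm{FN}+\mathrm{FP}]=\varepsilon$. Parity gives $\eta:=q-a=\mathrm{FN}-\mathrm{FP}$.

Let $r_1=\mathrm{FN}/q$ and $r_0=\mathrm{FP}/(1-q)$ be the error rates of $g$ given $(Y,Z)$, and let $s_1,s_0$ be those of $h$. Since $a$ is a convex combination of $1-r_1$ and $r_0$,
$$a\le S:=1-r_1+r_0\le1+a.\tag{2}$$
For every $\lambda\ge0$, subtracting the nonpositive quantity $\lambda(R_Q(h)-R_Q(g))$ gives $R_P(h)-\varepsilon\le\mathbb EG$, where
$$G=(q-\lambda p)(s_1-r_1)+\big(1-q-\lambda(1-p)\big)(s_0-r_0).$$
It suffices to find $\lambda$ with $\mathbb EG\le2\varepsilon$.

**Case $\mu\ge1/2$.** Take $\lambda=1$. Then $G\le(q-p)_+S+(p-q)_+(2-S)$. By (2) and $\mathbb Eq=p$, we get $\mathbb EG\le3\,\mathbb E(q-p)_+$. Since $q\le1$,
$$(q-p)_+\le\frac{1-p}{1-a}(q-a)_+\le\frac{\mathrm{FN}}{1+\mu}\le\tfrac23\mathrm{FN},$$
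which proves this case.

**Case $\mu<1/2$.** Take $\lambda=1+\mu$, so that
$$G=(\eta-\mu)(s_1-r_1)-\eta(s_0-r_0).$$
Put $\sigma=d/p\le1$ and $k=\mu/p=\mu+\sigma\le3/2$. The variable $\Phi=G+k(q-p)$ has the same mean as $G$. We show that $\Phi\le2(\mathrm{FN}+\mathrm{FP})$ for every $z$.

*(i) $\eta\le d$.* Here $q\le p$, and
$$\Phi\le\big[\mu r_1+k(q-p)\big]-\eta(r_1+s_0-r_0).$$
The bracket equals $k\,\mathrm{FN}-k(p-q)(1-r_1)$, which is at most $2\,\mathrm{FN}$. If $\eta<0$, the remaining term is at most $2|\eta|\le2\,\mathrm{FP}$. If $\eta\ge0$, it is at most $\eta r_0\le\mu\,\mathrm{FP}$.

*(ii) $d<\eta<\mu$.* Here $G\le(\mu-\eta)r_1+\eta$. Using $r_1=(\eta+\mathrm{FP})/q$ and $(\mu-\eta)/q\le k$,
$$\Phi\le\eta+k\,\mathrm{FP}+H,\qquad H=\frac{(\mu-\eta)\eta}{q}+k(q-p).$$
Expand using $q=a+\eta$, $kp=\mu$ and $\sigma a=(1-\sigma)d$:
$$q(\eta-H)=(1-\sigma)(\eta-d)^2+(1-\mu)\eta^2+(1-2\mu)a\eta+\mu ad\ge0 .$$
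Hence $\Phi\le2\eta+k\,\mathrm{FP}\le2(\mathrm{FN}+\mathrm{FP})$.

*(iii) $\eta\ge\mu$.* By (2), $G\le(\eta-\mu)S+\mu r_0\le\eta+a(\eta-\mu)$. Therefore $\Phi\le2\eta-L(\eta)$, where
$$L(x)=x-a(x-\mu)-k(x-d).$$
This affine function satisfies $L(0)\ge0$ and
$$L(1-a)=a(a+\mu+1/p-2)\ge a(p+1/p-2)\ge0 .$$
Since $0\le\eta\le1-a$, we obtain $\Phi\le2\eta\le2\,\mathrm{FN}$.

**Optimality.** Let $D=Z\sim\mathrm{Bern}(\rho)$ with $1/3<\rho<1/2$. Let $C\in\{*,0,1\}$ with $P(C=0)=P(C=1)=t$. Define
$$(Y,g,h)=\begin{cases}(Z,\ 0,\ 1-D)&\text{if }C=*,\\ (C,\ 1-C,\ C)&\text{otherwise.}\end{cases}$$
In the cells $y\ne z$, $g$ is always wrong and $h$ is always right. In the cells $y=z$, the conditional probability of $C=*$ tends to one as $t\to0$. Hence
$$R_Q(g)\to\rho^2+2\rho(1-\rho),\qquad R_Q(h)\to\rho^2+(1-\rho)^2,$$
and $R_Q(h)<R_Q(g)$ for small $t$. Meanwhile $R_P(g)\to\rho$ and $R_P(h)\to1$. Let $\rho\downarrow1/3$. ∎

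## B Lower bounds

### B.1 Proof of Theorem 5.1

We first build a task in which many labels are absent from each group. We then add rare noise so that, after balancing, a formerly absent label wins at most of the affected inputs.

**The noiseless task.** Choose positive integers $a,b$ with $2a^2<b^2$, and put $\alpha=a/b$. For integers $N\ge2$ and $e\ge0$, take

- $n=abN$ *regular* labels,
- $j=b(b-a)N$ *fallback* labels,
- $e$ *easy* labels.

There are $m=b^2N+e$ labels in total. Put $\theta=b^2N/m$.

Let $A$ equal each easy label with probability $1/m$ and each regular label with probability $1/(\alpha m)$. It is regular with probability $\theta$. Independently, let $D=Z=(S,J)$ be uniform, where $S$ is a set of $a^2N$ regular labels and $J$ is a fallback label. Define
$$Y_0=\begin{cases}A&\text{if }A\text{ is easy or }A\in S,\\ J&\text{otherwise.}\end{cases}$$
Then $Y_0$ is uniform on the $m$ labels, and $P(Y_0\ne A)=\theta(1-\alpha)$.

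In group $z$, the non-easy labels that occur form the set $L_z=S\cup\{J\}$. Since $2(a^2N+1)\le b^2N$, there is an injection $\psi_z$ from $L_z$ into the non-easy labels outside $L_z$.

**The noise.** Let $V$ be an independent bit with $P(V=0)=\omega\in(0,1)$, and let $C=(A,V)$. Set $Y=Y_0$, with two exceptions.

- If $V=1$ and $A$ is regular, set $Y=\psi_Z(Y_0)$ with probability $t$.
- If $V=0$, draw $Y$ uniformly from all labels with probability $t^2$.

This is a causal task with all cells $(y,z)$ positive. Predicting $A$ shows that $\varepsilon^*\le\theta(1-\alpha)+t$. Predicting $Y_0$, which is a function of $X$, has risk at most $t$ on $P$.

**The balanced classifier.** Fix $z$ and $c=(u,1)$ with $u$ regular. Let $y$ be the corresponding value of $Y_0$, and let $\ell=P(Y_0=y\mid z)>0$. Only $y$ and $\psi_z(y)$ are possible labels at the input $(c,z)$. By injectivity,
$$P(Y=\psi_z(y)\mid z)=(1-\omega)t\ell+O(t^2).$$
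Thus, as $t\to0$,
$$P(c\mid y,z)\to(1-\omega)\frac{P(A=u)}{\ell},\qquad P(c\mid\psi_z(y),z)\to\frac{P(A=u)}{\ell}.$$
Now $Q(y'\mid c,z)$ is proportional to $P(y')P(c\mid y',z)$, and $P(y')\to1/m$ for every $y'$. There are finitely many inputs. For small $t$, every minimizer $h_Q$ therefore predicts $\psi_Z(Y_0)$ whenever $A$ is regular and $V=1$. It follows that
$$R_P(h_Q)\ge\theta(1-\omega)(1-t).$$

For fixed $z$, this prediction equals $A$ for at most one regular value of $A$, namely $\psi_z(J)$. Given $C=(u,1)$ with $u$ regular, each label other than $u$ has probability at most $1/j+t$. Hence
$$R_{P^0}(h_Q)\ge\theta(1-\omega)(1-1/n)(1-1/j-t).$$

**Choice of parameters.** Take a positive rational $\theta$ with $r<\theta<\min\{1,(2+\sqrt2)\varepsilon\}$. Since $(1-1/\sqrt2)^{-1}=2+\sqrt2$, we can choose a rational $\alpha<1/\sqrt2$ with $\theta(1-\alpha)<\varepsilon$. Take $N$ large, with $e=b^2N(1-\theta)/\theta$ an integer. Finally take $\omega$, and then $t$, small enough. This proves the lower bound, and Corollary 4.3 supplies the matching upper bound. ∎

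### B.2 Proof of Theorem 5.2

The useful feature is a directed edge of a Kneser graph. The auxiliary factor selects one of the maximum independent sets of Erdős, Ko and Rado [14]. The proof uses only the symmetry of this structure.

Choose integers $k,n$ with $1-1/\sqrt2<k/n<1/2$. Put $\alpha=1-k/n$, so that $\alpha^2<1/2$. The labels are the $k$-subsets of $\{1,\dots,n\}$. Let $C=(A,B)$ be a uniform ordered pair of disjoint labels. Let $Z=(D,I)$, where $D\sim\mathrm{Bern}(\theta)$, $I$ is uniform on $\{1,\dots,n\}$, and $C,D,I$ are independent.

Set $Y=A$, with two exceptions.

- If $D=1$ and $I\in A$, set $Y=B$.
- If $D=1$ and $I\in B$, set $Y=B$ with probability $t\in(0,1)$.

All cells are positive. Both $P$ and $Q$ are invariant under permutations of $\{1,\dots,n\}$, so $Y$ is uniform. Since $Y\perp_QZ$, we have $Q(I\notin Y\mid D=1)=\alpha$.

By symmetry, $w$ is constant on the event $\{D=1,I\notin Y\}$. Thus $P$ and $Q$ agree conditionally on this event, which contains $\{D=1,Y=A\}$. Therefore
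$$Q(Y=A\mid D=1)=\alpha\cdot\frac{\alpha-t(1-\alpha)}{1-t(1-\alpha)}\le\alpha^2<\frac12 .$$
Permutations act transitively on the values of $C$, so the same inequality holds given each value of $C$. As $Y\in\{A,B\}$, the unique minimizer is $h_Q=B$ when $D=1$ and $h_Q=A$ when $D=0$.

For small $\theta$, we have $g^*=A$ and $\varepsilon^*=\theta(1-\alpha)(1+t)$. Under $P^0$, $D$ is independent of $(C,Y)$, so
$$\frac{R_{P^0}(h_Q)}{\varepsilon^*}=\frac{(1-\theta)\varepsilon^*+\theta(1-\varepsilon^*)}{\varepsilon^*}=1-2\theta+\frac1{(1-\alpha)(1+t)}.$$
This tends to $3+\sqrt2$ as $\theta,t\to0$ and $\alpha\uparrow1/\sqrt2$. ∎

### B.3 Proof of Corollary 5.3

We show that an exact rule has $Q'(y\mid z)=P(y)$ for every table $P(Y,Z)$. Otherwise, for some $z$, the ratios $\rho(y)=Q'(y\mid z)/P(y)$ satisfy $\rho(y_1)>\rho(y_2)$ for two labels. Choose $1<\lambda<\rho(y_1)/\rho(y_2)$.

Build an anti-causal task with this table and $D=Z$. Let $C$ equal $Y$ or an erasure symbol $*$, independently of $Z$ given $Y$. Only $y_1$ and $y_2$ are ever erased, with
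$$P(C=*,Y=y_1)=s,\qquad P(C=*,Y=y_2)=\lambda s$$
for a small $s>0$. At the input $(*,z)$ the rule predicts $y_1$, while the unique optimal prediction under $P^0$ is $y_2$. This input has positive probability under $P^0$, which contradicts exactness.

When $D=Z$, the identity $Q'(y\mid z)=P(y)$ implies that the rule has the same conditional label distribution as $Q$ at every input. It has the same risk minimizers, so Theorem 5.1 applies. ∎

## C Balancing with regularization

### C.1 Proof of Proposition 6.1

Let $C,Z$ be independent and uniform on $\{-1,1\}$, and put $t=2\varepsilon$. Set $Y=Z$ with probability $t$, and $Y=C$ otherwise. Let $D$ be $Z$ times an independent sign of mean $\tau$. Then $\varepsilon^*=\varepsilon$.

If $Y\ne Z$, then $C\ne Z$. Also $P(C=Z\mid Y=Z)=1/(1+t)$ and $Q(Y=Z)=1/2$. Together with sign symmetry, this gives
$$\mathbb E_Q[CZ]=-\frac t{1+t},\qquad\mathbb E_Q[DZ]=\tau,\qquad\mathbb E_Q[Z]=\mathbb E_Q[CDZ]=0 .$$

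Write $\phi(c,d)=\mathbb E[h\mid c,d]=\phi_0+\phi_1c+\phi_2d+\phi_3cd$. Comparing $\phi(c,d)$ with $\phi(-c,-d)$ shows that $|\phi_1|+|\phi_2|\le1$.

The constraint $h\perp_QZ$ gives $\phi_1t/(1+t)=\phi_2\tau$. Since $t/(1+t)\ge\varepsilon$, we obtain $\varepsilon|\phi_1|\le\tau(1-|\phi_1|)$, that is,
$$1-|\phi_1|\ge\frac{\varepsilon}{\varepsilon+\tau}.$$
Finally,
$$2R_P(h)=1-(1-t)\phi_1-t\tau\phi_2,\qquad 2R_{P^0}(h)=1-(1-t)\phi_1 .$$
Both quantities are at least $(1-t)(1-|\phi_1|)$. ∎

### C.2 Proof of Remark 6.2

In group $z$, use a maximal coupling to change the law $Q(g^*\mid z)$ into $P(Y)=Q(Y\mid z)$. This alters the prediction with probability at most $Q(g^*\ne Y\mid z)$. Since $D=Z$, it defines a randomized classifier. That classifier is independent of $Z$ under $Q$, and its balanced risk is at most $2R_Q(g^*)$.

In the notation of A.1 with $g=g^*$, the constrained minimizer therefore satisfies $Q(T)+\frac12Q(F)\le1$. Repeating that proof with $\xi=\mathbf 1_T(1+\frac12\mathbf 1_F)$ gives $P(T\cap F)\le(2+\sqrt6)\varepsilon^*$. Add $P(T^c)=\varepsilon^*$. ∎

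### C.3 Proof of Theorem 6.3

**The inequality.** Write $\beta=\beta(h)$ and $\Gamma=\Delta_P(h)+\Delta_Q(h)$. We may assume $\beta<K/(3K-2)\le1/2$, since otherwise the bound is trivial. Let $\|\cdot\|$ be half the $\ell_1$ norm and $\pi_z=P(z)$. A bar denotes the $\pi$-average over $z$.

Let $p_z=P(Y\mid z)$, $p=P(Y)$ and $u_z=p_z-p$. Then $\bar u=0$, and $d_z=\|u_z\|$ satisfies $\bar d=\delta$.

The confusion matrix $M_z(y'\mid y)=P(h=y'\mid y,z)$ is the same under $P$ and $Q$. Its diagonal entries are at least $1-\beta$, so
$$M_z=(1-\beta)I+\beta N_z$$
for a column-stochastic matrix $N_z$. Put $n_z=N_zu_z$, so that $\|n_z\|\le d_z$. Also put $v_z=M_zu_z=P(h\mid z)-Q(h\mid z)$. Since $Q(Z)=P(Z)$, we have $\|v_z-\bar v\|\le\Gamma$. Moreover,
$$v_z-\bar v=(1-\beta)u_z+\beta(n_z-\bar n),\tag{3}$$
and
$$\|n_z-\bar n\|\le(1-\pi_z)d_z+\sum_{z'\ne z}\pi_{z'}d_{z'}=(1-2\pi_z)d_z+\delta .$$
Thus $(1-2\beta+2\beta\pi_z)d_z\le\Gamma+\beta\delta$. The function $x\mapsto x/(1-2\beta+2\beta x)$ is concave on $[0,1]$, so
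$$\delta\le(\Gamma+\beta\delta)\sum_z\frac{\pi_z}{1-2\beta+2\beta\pi_z}\le\frac{\Gamma+\beta\delta}{1-2\beta+2\beta/K}.$$
Rearranging proves the inequality.

**Equality.** Let $Z$ be uniform on $\{1,\dots,K\}$, and take the labels $0,\pm1,\dots,\pm K$. Let $e_z$ be the vector equal to $1$ at $z$, $-1$ at $-z$, and $0$ elsewhere. For small $0<s<b$, set
$$p(\pm i)=b,\qquad p(0)=1-2Kb,\qquad u_z=s(e_z-\bar e),\qquad p_z=p+u_z .$$
Then $\|u_z\|=2s(K-1)/K=\delta$ for every $z$.

Let $N_z$ send a nonzero label to $-z$ if $u_z$ is positive there, and to $z$ otherwise. No nonzero label is sent to itself. Put $\nu_z=\sum_{y\ne0}p_z(y)N_z(\cdot\mid y)$, and let $r$ be the uniform distribution on the labels. Define the remaining column by
$$N_z(\cdot\mid0)=\frac1{p(0)}\Big(r-\nu_z-\frac{1-\beta}{\beta}u_z\Big).$$
Its entries sum to one and are nonnegative for small $b$. With $M_z=(1-\beta)I+\beta N_z$, we have
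$$M_zp_z=(1-\beta)p+\beta r,$$
which does not depend on $z$.

Define $P(c,y,z)=p_z(y)M_z(c\mid y)/K$ and $D=Z$. Then $C\perp_PZ$, so $P(c,y,z)=P(c)P(z)P(y\mid c,z)$, and this is a causal task. The invariant classifier $h=C$ has $\Delta_P(h)=0$ and $\beta(h)=\beta$.

Finally, $n_z=-\delta e_z$, so $n_z-\bar n=-(2-2/K)u_z$. Because $\Delta_P(h)=0$, equation (3) gives
$$\Delta_Q(h)=\max_z\|v_z-\bar v\|=\delta\big(1-(3-2/K)\beta\big).\qquad∎$$
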